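\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\renewcommand{\P}{\mathrm{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\logit}{\operatorname{logit}}

\title{Bayesian ROC surface estimation without a gold standard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing estimators of the Receiver Operating Characteristic (ROC) surface under semiparametric trinormality need the true disease status of some subjects. We show that it is not needed for any subject. Suppose that a continuous marker is normal within each class after an unknown increasing transformation. The only other observation is one binary test. Its error rates are unknown, it may be correlated with the marker within each class, and it may be given only to subjects selected by their marker values. Under a probit model for this test, we prove that the number of classes, the prevalences, the ROC surface and the error rates are identified if and only if the test is not independent of the marker. The proof rests on a rigidity property of increasing maps between finite normal mixtures. We then show that the posterior distribution based on the rank likelihood is consistent at every identified parameter value, for any selection rule that retains a positive fraction of the subjects. It contracts at the rate $N^{-1/2}$ outside an explicit set of codimension two, near which no estimator attains this rate uniformly.

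\noindent
\textbf{Key words}: ROC surface; Imperfect reference test; Conditional dependence; Verification bias; Trinormal model; Identifiability.
\end{abstract}

\section{Introduction}

The ROC surface describes how well a continuous marker separates three ordered classes, such as healthy subjects and subjects in the early and late stages of a disease. Each pair of cut-off points gives three probabilities of correct classification, and the surface is the set of these triples. The volume under the surface (VUS) is the probability that three subjects, one from each class, are ordered correctly (Mossman, 1999; Nakas and Yiannoutsos, 2004).

The true class is established by a gold standard test, which is often given mainly to subjects with high marker values. Zhu and Ghosal (2018), building on Gu and Ghosal (2009) and Gu et al.\ (2014), corrected the resulting verification bias in the trinormal model, where an unknown increasing transformation makes the marker normal in each class. They removed the transformation by a rank likelihood and used Doob's theorem to obtain posterior consistency at almost every parameter value. Their argument recovers the parameters from the position of one verified class within the pooled population, that is, from the comparison of one normal law with a normal mixture. This suggests a question. Does the group compared with the population have to be a pure class? If not, the gold standard can be dispensed with.

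The question matters because many diseases have no usable gold standard. The known remedies add tests, populations or prior knowledge. Hui and Walter (1980) used two conditionally independent binary tests in two populations. Hall and Zhou (2003) showed that, with two classes and unrestricted distributions, two conditionally independent tests do not give identifiability whereas three generally do. Henkelman et al.\ (1990) fitted a latent normal mixture to several correlated rating tests. For one continuous marker and one imperfect binary reference, Chang et al.\ (2026) established identifiability in a two-class density ratio model, assuming conditional independence and known error rates. Conditional dependence is commonly described by a probit model (Qu et al., 1996), and Albert and Dodd (2004) showed that the choice of dependence model can strongly affect the estimates.

If the marker is normal within classes on a \emph{known} scale, identifiability follows from that of normal mixtures (Teicher, 1963), also in the presence of correlated binary variables (Marbac et al., 2017). With an unknown transformation this argument is lost, since the law of the marker alone carries no information. Identifiability of latent normal mixtures from the copula of several continuous variables is discussed by Bilgrau et al.\ (2016) and, for a structured model, proved by Feldman and Gu (2026). We are not aware of a result for one continuous variable on an unknown scale and one binary variable.

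In this paper, we show that these two variables are enough. The data determine only one curve, the probability of a positive reference test as a function of the quantile of the marker. We prove that any arc of this curve determines the whole ROC surface, unless the curve is a straight line. This holds simultaneously over a large class of dependence models, including probit and logistic links and their mixtures, and for an unknown number of classes. Under the probit model, the only exception is a reference test that is pure noise. The main step is to show that a nonaffine increasing map between two finite normal mixtures satisfies no equation built from polynomials and exponentials of quadratics. We combine the ordering of tails used by Teicher (1963) with the divergence of the expansion of Mills' ratio and with an argument from differential algebra due to Ostrowski (1946). The statement is in the spirit of the transcendence theorem of Ax (1971), which we do not use.

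We then extend the Bayesian rank likelihood method to this setting. The posterior is consistent at every identified parameter value. This requires no compactness of the parameter space, no model for the selection of subjects, and no positivity of the selection probabilities. For two or three classes we list all parameter values at which the information is singular, and we prove contraction at the rate $N^{-1/2}$ at all others.

Section 2 states the results, first without and then with verification bias. Section 3 gives examples. All proofs are in the Appendix.

\section{Methodology}

\subsection{Case without verification bias}

\subsubsection{Notation}

Each subject has a marker $S$ with values in an open interval, a reference test $W\in\{0,1\}$, and a class $D\in\{0,\dots,K-1\}$, where $K\ge2$. The class is never observed. The ROC curve corresponds to $K=2$ and the ROC surface to $K=3$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\phi_{(\mu,\sigma)}$ for the density of $\N(\mu,\sigma^2)$.

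Let $\cE$ be the ring of finite sums $\sum_iP_i(x)e^{q_i(x)}$, where the $P_i$ are real polynomials and the $q_i$ are real polynomials of degree at most two. Let $\cE_2$ be the ring of finite sums $\sum_iP_i(x,y)e^{q_i(x)+\tilde q_i(y)}$ of the same kind. Their fields of fractions are $\cF$ and $\cF_2$. Finally, $\cA$ is the set of functions
\[
E_0+E_1G_1+\dots+E_nG_n,
\]
where $n\ge0$, $E_i\in\cF$, and the $G_i$ are normal distribution functions.

\subsubsection{Model}

For an unknown increasing bijection $H$ from the range of $S$ onto $\mathbb R$, the variable $Q=H(S)$ satisfies
\begin{equation}\label{eq:normal}
\P(D=k)=\lambda_k>0,\qquad Q\mid\{D=k\}\sim\N(\mu_k,\sigma_k^2),
\end{equation}
with $\mu_0<\dots<\mu_{K-1}$ and the normalization $\mu_1=0$, $\sigma_1=1$. For $K=3$ this is the trinormal model. Its ROC surface is
\[
z=\big[\Phi(\mu_2+\sigma_2\Phi^{-1}(1-y))-\Phi(\mu_0+\sigma_0\Phi^{-1}(x))\big]_+,
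\]
and its VUS is a smooth function of $(\mu,\sigma)$.

The reference test is described by the links $\psi_k(x)=\P(W=1\mid Q=x,D=k)$. We call them \emph{admissible} if they are continuous and belong to $\cA$. Constants, probit links, logistic links with a linear or quadratic index, and all finite mixtures of these are admissible. Our main example is the probit model
\begin{equation}\label{eq:probit}
\psi_k(x)=\Phi(\alpha_k+\beta_kx).
\end{equation}
It says that $W$ dichotomizes a latent score which is jointly normal with $Q$ in each class, with an arbitrary class-specific correlation. Conditional independence is the case $\beta=0$.

Put $a_k=\lambda_k\phi_{(\mu_k,\sigma_k)}$, $f=\sum_ka_k$ and $p_k=a_k/f$, and let $F$ be the distribution function of $f$. The variable $U=F(Q)$ is the population quantile of $S$. We have
\begin{equation}\label{eq:R}
R(u):=\P(W=1\mid U=u)=r(F^{-1}(u)),\qquad r=\sum_kp_k\psi_k .
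\end{equation}
The law of $(S,W)$ is equivalent to the law of $S$ together with the curve $R$. Any change of the parameters can be accompanied by a change of $H$ that preserves the law of $S$. Hence all information about the parameters is in $R$.

\subsubsection{Lemmas}

In this subsection a \emph{normal mixture} is a nonempty finite sum of positive multiples of normal densities. Its total mass need not be one. For normal mixtures $f$ and $\tilde f$, we write $F$ and $\tilde F$ for their integrals from $-\infty$. A differentiable function $T$ on an open interval $I$ \emph{transports} $f$ to $\tilde f$ if $f(x)=\tilde f(T(x))T'(x)$ on $I$. Equivalently, $F-\tilde F\circ T$ is constant. Such a map is increasing and real analytic.

The first lemma is classical in nature. The other two are the core of the paper.

\begin{lemma}\label{lem:indep}
Distinct normal distribution functions are algebraically independent over $\cF$.
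\end{lemma}

\begin{lemma}\label{lem:trans}
Let $T$ transport one normal mixture to another. If $P(x,T(x))=0$ on $I$ for some nonzero $P\in\cE_2$, then $T$ is affine.
\end{lemma}

\begin{lemma}\label{lem:rigid}
Let $T$ transport $f$ to $\tilde f$, and suppose that $r=\tilde r\circ T$ on $I$ for some $r,\tilde r\in\cA$. Then $T$ is affine, or $r=\kappa_0+\kappa_1F$ for constants $\kappa_0,\kappa_1$.
\end{lemma}

\subsubsection{Identifiability}

We call $R$ \emph{linear} if $R(u)=\kappa_0+\kappa_1u$ for constants $\kappa_0,\kappa_1$.

\begin{theorem}\label{thm:id}
Consider two models \eqref{eq:normal} with admissible links, with $K$ and $\tilde K$ classes. Suppose that their curves $R$ and $\tilde R$ agree on a set of positive Lebesgue measure.
\begin{enumerate}
\item[(a)] If $R$ is not linear, then $K=\tilde K$ and $(\lambda,\mu,\sigma)=(\tilde\lambda,\tilde\mu,\tilde\sigma)$. If $R$ is linear, then every value of $(K,\lambda,\mu,\sigma)$ produces $R$ with suitable admissible links.
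\item[(b)] Under the probit model \eqref{eq:probit}, the following are equivalent: $R$ is linear; $S$ and $W$ are independent; $\beta=0$ and $\alpha_0=\dots=\alpha_{K-1}$. If both models are probit models and these conditions fail, then also $(\alpha,\beta)=(\tilde\alpha,\tilde\beta)$.
\end{enumerate}
\end{theorem}

\begin{remark}
In part (a) the two models may have links of different forms. Thus two admissible dependence models that give the same nonlinear curve cannot disagree about the ROC surface. The transformation is identified too, since $H$ is the distribution function of $S$ followed by $F^{-1}$.
\end{remark}

\subsection{Case with verification bias}

\subsubsection{Notation and model}

From now on $K$ is fixed and \eqref{eq:probit} holds. The parameter $\theta=(\lambda,\mu,\sigma,\alpha,\beta)$ ranges over a set $\Theta$, regarded as an open subset of $\mathbb R^p$ with $p=5K-3$. We write $F_\theta$, $r_\theta$ and $R_\theta$ when needed. We call $\theta$ \emph{informative} if $S$ and $W$ are dependent under $\theta$.

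There are $N$ independent subjects. The markers $\mathbf S=(S_1,\dots,S_N)$ are all observed. Let $\widetilde W_i$ be the reference test of the subject with the $i$th smallest marker. It is observed only for $i$ in a random set $V\subset\{1,\dots,N\}$. We assume that, for some $c>0$,
\begin{equation}\label{eq:vb}
V\text{ is independent of }(W_1,\dots,W_N)\text{ given }\mathbf S,\qquad \P(|V|\ge cN)\to1 .
\end{equation}
The rule may be unknown and may depend on all the markers. Condition \eqref{eq:vb} covers the threshold and probit rules of Zhu and Ghosal (2018). It also covers rules that never test subjects below a cut-off.

\subsubsection{Prior distribution}

The prior $\Pi$ is any probability distribution on $\Theta$ with a positive continuous density.

\subsubsection{Lemmas}

The function $R_\theta(u)$ is real analytic in $(\theta,u)$. We call an informative $\theta$ \emph{singular} if the directional derivative $\partial_hR_\theta$ vanishes identically in $u$ for some $h\ne0$. Otherwise we call it \emph{regular}.

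\begin{lemma}\label{lem:regular}
Let $K\in\{2,3\}$. An informative $\theta$ is singular if and only if one of the following holds.
\begin{enumerate}
\item[(S1)] The pairs $(\alpha_k,\beta_k)$ are all equal.
\item[(S2)] Two of the pairs $(\sigma_k^{-2}+\beta_k^2,\ \mu_k\sigma_k^{-2}-\alpha_k\beta_k)$ are equal.
\item[(S3)] $K=3$, $\beta=0$, and for some ordering $(i,j,k)$ of the classes, with $\pi_l=\Phi(\alpha_l)$,
\[
(\pi_i-\pi_j)^2a_i(x)a_j(x)=(\pi_k-\pi_i)(\pi_j-\pi_k)a_k(x)^2\quad\text{for all }x.
\]
\end{enumerate}
For any $K\ge2$, the parameter $\theta$ is regular if (S2) fails and some class $k$ has $\beta_k\neq0$ and $(\alpha_k,\beta_k)\ne\pm(\alpha_j,\beta_j)$ for all $j\ne k$.
\end{lemma}

Each of (S1)--(S3) has codimension at least two. Condition (S1) means that $W$ is independent of the class given the marker.

Identifiability alone does not give consistency, because $\Theta$ is not compact. Along a sequence of parameters, classes may merge, vanish, collapse to a point or drift apart. The next lemma shows that no such sequence can imitate an informative parameter $\theta^*$. Let $\cG_c$ be the set of measurable $g:[0,1]\to[0,1]$ with $\int g\ge c$, and put
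\[
d_g(\theta)=\sup_{0\le t\le1}\Big|\int_0^tg(u)\{R_\theta(u)-R_{\theta^*}(u)\}\,du\Big| .
\]

\begin{lemma}\label{lem:sep}
Let $\theta^*$ be informative and $c>0$.
\begin{enumerate}
\item[(a)] If $g_n\in\cG_c$, $\theta_n\in\Theta$ and $d_{g_n}(\theta_n)\to0$, then $\theta_n\to\theta^*$.
\item[(b)] If $\theta^*$ is regular, there is $\kappa>0$ such that $d_g(\theta)\ge\kappa\min(|\theta-\theta^*|,1)$ for all $\theta\in\Theta$ and $g\in\cG_c$.
\end{enumerate}
\end{lemma}

\subsubsection{Posterior distribution}

The rank likelihood is
\begin{equation}\label{eq:lik}
\mathcal L(\theta)=N!\int_{0<u_1<\dots<u_N<1}\ \prod_{i\in V}R_\theta(u_i)^{\widetilde W_i}\{1-R_\theta(u_i)\}^{1-\widetilde W_i}\,du ,
\end{equation}
and the posterior is $\Pi_N(d\theta)\propto\mathcal L(\theta)\Pi(d\theta)$. Neither $H$ nor the selection rule enters. For computation one may augment the data with the ordered $Q_i$ and the classes $D_i$, as in Zhu and Ghosal (2018), and with the latent scores behind the observed $W_i$, as in Albert and Chib (1993). The full conditional law of each $Q_i$ is then a truncated normal.

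\begin{remark}
An improper prior for $(\mu,\sigma)$ cannot be used here. The event that all subjects belong to class 1 contributes to \eqref{eq:lik} a positive term that is free of $(\mu,\sigma)$. Note also that, when $V$ depends on the values of the markers and not only on their ranks, \eqref{eq:lik} is in general not the exact conditional likelihood of the observed tests given $V$. The next theorem covers this case.
\end{remark}

\subsection{Consistency of the posterior distribution}

\begin{theorem}\label{thm:post}
Assume \eqref{eq:normal}, \eqref{eq:probit} and \eqref{eq:vb}, with any transformation $H$ and any informative true value $\theta^*$.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$, $\Pi_N(|\theta-\theta^*|>\epsilon)\to0$ in probability.
\item[(b)] If $\theta^*$ is regular, then $\Pi_N(\sqrt N|\theta-\theta^*|>\tau_N)\to0$ in probability for every $\tau_N\to\infty$.
\item[(c)] If $\theta^*$ is singular, there is $h\ne0$ with the following property. For each $t$ there are transformations $H_N$ such that the total variation distance between the laws of $(S_i,W_i)_{i\le N}$ under $(\theta^*,H)$ and $(\theta^*+th/\sqrt N,H_N)$ tends to zero. Hence no estimator of $\theta$ is $\sqrt N$-consistent uniformly near $\theta^*$.
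\end{enumerate}
\end{theorem}

Parts (a) and (b) carry over to the VUS and to each point of the ROC surface, which are locally Lipschitz functions of $\theta$.

\section{Examples}

\subsection{Nonignorable verification}

Zhu and Ghosal (2018, Section 3.2.3) examine by simulation a verification mechanism that is not missing at random, in which a subject of class $k$ is verified with probability $\Phi(\alpha_k+\beta_kQ)$. All methods in their comparison show a bias. Now take $W$ to be the verification indicator itself, which is known for every subject. By Theorem \ref{thm:post}, the ROC surface can be estimated consistently, with $(\alpha,\beta)$ unknown, from the ranks and the list of verified subjects alone. The outcomes of verification are not needed. In their setting $\sigma=(1.5,1,2)$ and $\beta=(0.5,0.3,0.2)$, so the values of $\sigma_k^{-2}+\beta_k^2$ are about $0.69$, $1.09$ and $0.29$. None of (S1)--(S3) holds, and the rate is $N^{-1/2}$.

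\subsection{Departure from normality}

Theorem \ref{thm:id} is not a general property of transformation models. In the proportional hazards model, the class survival functions are powers of one unknown survival function. Take two classes with survival functions $v$ and $v^3$, and any conditionally independent reference test. For $1<s<3$, define a survival function $w$ by $v=(w+w^s)/2$. Then $v$ is a mixture of $w$ and $w^s$, and $v^3$ is a mixture of $w^3$, $w^{2+s}$, $w^{1+2s}$ and $w^{3s}$. So the same law of $(S,W)$ arises from a two-class model and from a continuum of six-class models, whose pairwise ROC curves vary with $s$.

Our results therefore rely on normality. They are also asymptotic. We have not studied finite-sample accuracy, and the constant in Lemma \ref{lem:sep}(b) may be very small, particularly when the classes overlap heavily or the reference test is weak.

\section{Appendix}

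\paragraph{Preliminaries.}
Constant factors can be moved out of exponentials, so we take all exponents $q$ to be quadratic polynomials without constant term. They are totally ordered by their behaviour as $x\to\infty$. Call a function \emph{negligible} if it is $O(x^{-n})$ for every $n$ as $x\to\infty$, and write $A\approx B$ if $A/B-1$ is negligible. If $q<q'$, then $e^{q-q'}$ is negligible. Thus the $e^q$ are linearly independent over the polynomials, and every nonzero $E\in\cF$ satisfies $E\approx(P_1/P_2)e^q$ for some polynomials $P_1,P_2$ and some $q$.

Let $M=(1-\Phi)/\phi$ be Mills' ratio. It satisfies $M'=xM-1$ and has the divergent asymptotic series
\[
\hat M(x)=\sum_{n\ge0}(-1)^n(2n-1)!!\,x^{-2n-1}.
\]
Let $G$ be a nontrivial real linear combination of distinct normal distribution functions. Its component with the largest variance, and among those the largest mean, dominates the tail. Therefore
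\begin{equation}\label{eq:tail}
G(\infty)-G(x)\approx b\,e^{s(x)}M(\ell(x)),
\end{equation}
where $b\ne0$, $\ell$ is increasing and affine, and $s$ is an exponent with $s(x)\to-\infty$.

We use two classical facts.
\begin{enumerate}
\item[(P)] Let $\Xi(t,z)$ be analytic near $(0,z_0)$ and not identically zero. A formal power series $\hat z(t)$ with $\hat z(0)=z_0$ and $\Xi(t,\hat z(t))=0$ is convergent. Indeed, after division by a power of $t$, Weierstrass preparation reduces $\Xi$ to a polynomial in $z$, and by Puiseux's theorem all its roots are convergent Puiseux series.
\item[(O)] (Ostrowski, 1946; Kolchin, 1968.) Let $\cK$ be a field of meromorphic functions on an interval that contains the constants and is closed under differentiation. If functions with derivatives in $\cK$ are algebraically dependent over $\cK$, then a nontrivial linear combination of them with constant coefficients lies in $\cK$.
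\end{enumerate}
Applying (P) with $t=1/\ell(x)$ and using the divergence of $\hat M$, we find that
\begin{equation}\label{eq:mills}
A(x,M(\ell(x)))\text{ is not negligible for any nonzero polynomial }A .
\end{equation}
It follows that, for $G$ as in \eqref{eq:tail},
\begin{equation}\label{eq:power}
\{G(\infty)-G\}^n\approx E\ \text{ is impossible for } n\ge1,\ E\in\cF .
\end{equation}
For if $E\approx(P_1/P_2)e^q$, this relation forces $q=ns$ and makes $b^nP_2M(\ell)^n-P_1$ negligible.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:indep}}]
By \eqref{eq:power} with $n=1$, no nontrivial constant combination of these functions lies in $\cF$. Now apply (O).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:trans}}]
Write $y=T(x)$. Let $\ell_0$ be an affine function, possibly constant. Grouping the terms of $P$ gives
\begin{equation}\label{eq:group}
P(x,\ell_0(x)+\varepsilon)=\sum_qe^{q(x)}\Xi_q(x,\varepsilon).
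\end{equation}
The sum runs over a nonempty finite set of distinct exponents. Each $\Xi_q$ is not identically zero, and is a finite sum of terms $A(x,\varepsilon)\exp(c_1\varepsilon^2+c_2\varepsilon+c_3x\varepsilon)$ with $A$ a polynomial.

\emph{Step 1. If $\varepsilon(x)\approx b\,e^{s(x)}M(\ell(x))$ with $b,s,\ell$ as in \eqref{eq:tail}, then $P(x,\ell_0(x)+\varepsilon(x))$ cannot vanish for all large $x$.}

The Taylor coefficients of $\Xi_q$ in $\varepsilon$ are polynomials in $x$. Let $A_q(x)\varepsilon^{m_q}$ be the first nonzero term. For $x\ge1$ and $|\varepsilon|\le1/x$, the remainder is $O(x^C|\varepsilon|^{m_q+1})$ for some $C$. Since $\varepsilon(x)$ is negligible,
\[
e^{q(x)}\Xi_q(x,\varepsilon(x))\approx A_q(x)\{bM(\ell(x))\}^{m_q}e^{q(x)+m_qs(x)} .
\]
Consider those $q$ for which the exponent $q+m_qs$ is largest. They have distinct values of $m_q$. If \eqref{eq:group} vanished, the sum of $A_q\{bM(\ell)\}^{m_q}$ over these $q$ would be negligible. This contradicts \eqref{eq:mills}.

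\emph{Step 2. Continuation to the right tail.}

For some constant $c_0$ we have
\[
F(\infty)-F(x)=\tilde F(\infty)-\tilde F(y)+c_0\qquad\text{on }I.
\]
This equation continues $T$ analytically to a maximal interval, and $P(x,T(x))=0$ persists there. Suppose that $c_0<0$. Then the interval is unbounded above, $y$ tends to a finite limit $y_0$, and
\[
y-y_0\approx-\{F(\infty)-F(x)\}/\tilde f(y_0).
\]
By \eqref{eq:tail}, this contradicts Step 1 with $\ell_0=y_0$. Exchanging $x$ and $y$ excludes $c_0>0$. So $c_0=0$, and $y\to\infty$ as $x\to\infty$.

Increasing affine changes of $x$ and of $y$ preserve the hypotheses and the conclusion. We may therefore assume that the components dominating the right tails of $f$ and $\tilde f$ are $\omega\phi$ and $\tilde\omega\phi$. Put $\gamma=\log(\tilde\omega/\omega)$. Comparing the logarithms of the tails gives $y/x\to1$, and hence
\begin{equation}\label{eq:asy}
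e^{-(y^2-x^2)/2}M(y)\approx e^{-\gamma}M(x).
\end{equation}
Put $t=1/x$ and $y=x+zt$. Since $M(y)/M(x)\to1$, relation \eqref{eq:asy} gives $z\to\gamma$. Up to a negligible error it reads
\[
z=\gamma-z^2t^2/2+\log\{M(x+zt)/M(x)\}.
\]
Uniformly for bounded $z$, the last two terms have an asymptotic expansion in powers of $t$ that starts at $t^2$. Its coefficients are polynomials in $z$ that vanish at $z=0$. Successive substitution shows that $z$ has an asymptotic power series $\hat z(t)$ with $\hat z(0)=\gamma$, and that $\hat z=0$ if $\gamma=0$.

\emph{Step 3. We have $\gamma=0$.}

Use \eqref{eq:group} with $\ell_0(x)=x$ and $\varepsilon=zt$, so that $x\varepsilon=z$. For $n$ large enough, each $t^n\Xi_q(1/t,zt)$ is a nonzero entire function of $(t,z)$. For the largest $q$, this function is negligible along the graph of $T$, because $P$ vanishes there and $z$ is bounded. So it vanishes formally at $\hat z$, and $\hat z$ converges by (P).

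Thus $Y(x)=x+\hat z(1/x)/x$ is holomorphic on a complex region $|x|>\rho$. By \eqref{eq:asy},
\[
e^{-(Y^2-x^2)/2}\hat M(Y)=e^{-\gamma}\hat M(x)
\]
as formal series in $1/x$. Apply the operator $x-d/dx$ to both sides and use $\hat M'=x\hat M-1$. This gives $e^{-(Y^2-x^2)/2}Y'=e^{-\gamma}$. Both sides now converge, so $\phi(Y)Y'=e^{-\gamma}\phi$ on $|x|>\rho$. This region is connected and $\Phi$ is entire, so $\Phi(Y(x))-e^{-\gamma}\Phi(x)$ is constant on it. Its limits along the real axis are $1-e^{-\gamma}$ at $+\infty$ and $0$ at $-\infty$. Hence $\gamma=0$.

\emph{Step 4. Conclusion.}

Now $\omega=\tilde\omega$, and $\varepsilon=y-x$ is negligible. Suppose that $G=F-\tilde F$ is not zero. By the mean value theorem,
\[
G(\infty)-G(x)=\tilde F(x)-\tilde F(y)\approx-\omega\phi(x)\varepsilon(x).
\]
The standard normal component cancels in $G$, and all remaining components have lighter right tails. By \eqref{eq:tail}, $\varepsilon$ has the form considered in Step 1, which is a contradiction. Hence $F=\tilde F$, and $T$ is the identity in the chosen coordinates.
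\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:rigid}}]
Suppose that $T$ is not affine. By Lemma \ref{lem:trans}, the substitution $y=T(x)$ is an isomorphism of $\cF_2$ onto a field $\cK$ of meromorphic functions on $I$. In other words, an identity between elements of $\cF_2$ that holds on the graph of $T$ holds in the whole plane. The field $\cK$ is closed under differentiation, since $T'=f(x)/\tilde f(y)$.

\emph{Step 1. Let $G$ and $\tilde G$ be real linear combinations of normal distribution functions with $G-\tilde G\circ T\in\cK$. Then $(G,\tilde G)$ is a constant multiple of $(F,\tilde F)$.}

Choose $E\in\cF_2$ such that $J(x,y)=G(x)-\tilde G(y)-E(x,y)$ vanishes on the graph. Use the coordinates $u=F(x)$ and $v=\tilde F(y)$, which range over a rectangle $(0,m)\times(0,\tilde m)$. The functions $\partial_uJ=f^{-1}\partial_xJ$ and $\partial_vJ=\tilde f^{-1}\partial_yJ$ belong to $\cF_2$. Their sum vanishes on the graph, since $u-v$ is constant there. Hence $\partial_uJ+\partial_vJ=0$ identically. Consequently $\eta=\partial_uJ$ satisfies $(\partial_u+\partial_v)\eta=0$.

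Write $\eta=B_1/B_2$ with $B_1,B_2\in\cE_2$. By analyticity, $\eta$ is constant on every segment $\{u-v=d\}$ of the rectangle on which $B_2$ is not identically zero. Choose $y_0$ such that $B_2(\cdot,y_0)\not\equiv0$ and such that $B_2$ is nonzero at some point $(u_1,v_1)$ of the segment $u-v=d_0:=m-\tilde F(y_0)$. This is possible, because the first condition excludes a discrete set of values $y_0$, while the second holds on a nonempty open set.

The function $\Psi(d)=\eta|_{(u,v)=(d+v_1,v_1)}$ is analytic near $d_0$. For large $x$,
\[
\eta(x,y_0)=\Psi\big(d_0-\{F(\infty)-F(x)\}\big).
\]
If $\Psi$ were not constant, we would have $\eta(x,y_0)-\Psi(d_0)\approx b\{F(\infty)-F(x)\}^n$ for some $b\ne0$ and $n\ge1$. The left side belongs to $\cF$, so this contradicts \eqref{eq:power}. Therefore $\eta$ equals a constant $\kappa$ on an open set, and hence everywhere.

We have shown that $\partial_xJ=\kappa f$ and $\partial_yJ=-\kappa\tilde f$. Integrating in one variable, with the other fixed, gives $G-\kappa F\in\cF$ and $\tilde G-\kappa\tilde F\in\cF$. Both are zero by Lemma \ref{lem:indep}.

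\emph{Step 2. Reduction to constant coefficients.}

Take lists $(G_i)$ and $(\tilde G_j)$ of distinct normal distribution functions such that
\[
F=\sum\omega_iG_i,\quad r=E_0+\sum E_iG_i,\quad
\tilde F=\sum\tilde\omega_j\tilde G_j,\quad \tilde r=\tilde E_0+\sum\tilde E_j\tilde G_j .
\]
Let $\cZ$ be the $\cK$-vector space of all vectors $(\zeta_i,\tilde\zeta_j)$ with entries in $\cK$ such that
\[
\sum\zeta_iG_i-\sum\tilde\zeta_j\,\tilde G_j\circ T\in\cK.
\]
The derivatives of $G_i$ and $\tilde G_j\circ T$ lie in $\cK$, so $\cZ$ is closed under coordinatewise differentiation. Take the basis of $\cZ$ in reduced echelon form. The derivative of a basis vector lies in $\cZ$ and vanishes at all pivots, so it is zero. Thus $\cZ$ has a basis of constant vectors. By Step 1, it is spanned by $(\omega_i,\tilde\omega_j)$.

The identity $r=\tilde r\circ T$ shows that $(E_i,\tilde E_j\circ T)\in\cZ$. So for some $E\in\cF_2$ we have $E_i(x)=\omega_iE(x,y)$ and $\tilde E_j(y)=\tilde\omega_jE(x,y)$ in the whole plane. Then $E$ depends neither on $y$ nor on $x$, and equals a constant $\kappa_1$. We obtain $r=E_0+\kappa_1F$ and $\tilde r=\tilde E_0+\kappa_1\tilde F$. Hence $E_0(x)-\tilde E_0(y)$ is constant on the graph, and so in the plane. Thus $E_0$ is constant.
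\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:id}}]
(a) The functions $r$ and $\tilde r$ belong to $\cA$. Both curves are meromorphic and continuous on $(0,1)$, so they agree everywhere. Thus $T=\tilde F^{-1}\circ F$ transports $f$ to $\tilde f$ and satisfies $r=\tilde r\circ T$. If $R$ is not linear, $T$ is affine by Lemma \ref{lem:rigid}. Distinct normal densities are linearly independent, so $T$ matches the components of the two mixtures, together with their weights. It preserves the order of the means, and the normalization of class 1 makes it the identity.

If $R(u)=\kappa_0+\kappa_1u$, take any mixture $\tilde F$ and let all links equal $\kappa_0+\kappa_1\tilde F$. These links are admissible and produce $R$.

(b) Since $\Phi(-x)=1-\Phi(x)$, each nonconstant probit link equals $G$ or $1-G$ for exactly one normal distribution function $G$. By Lemma \ref{lem:indep}, the coefficient of $G$ in $r$ is well defined. It equals
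\begin{equation}\label{eq:coef}
\sum_k\epsilon_kp_k,\qquad
\epsilon_k=\mathbf 1\{\psi_k=G\}-\mathbf 1\{\psi_k=1-G\}.
\end{equation}
The $a_k$ are linearly independent, so \eqref{eq:coef} is constant only if all $\epsilon_k$ are equal. In particular, at most one $G$ has a nonzero constant coefficient.

Suppose that $r=\kappa_0+\kappa_1F$. Since $F$ has at least two components, $\kappa_1=0$. Then all coefficients \eqref{eq:coef} vanish, so $\beta=0$. The identity $\sum_ka_k\{\Phi(\alpha_k)-\kappa_0\}=0$ now makes the $\alpha_k$ equal. These conditions imply independence, and independence makes $R$ constant. This proves the equivalences.

Finally, if $\chi_k$ are real linear combinations of $1$ and normal distribution functions, then
\begin{equation}\label{eq:links}
\sum_ka_k\chi_k=0\text{ on an interval}\quad\Longrightarrow\quad\chi_k=0\text{ for all }k .
\end{equation}
This follows from Lemma \ref{lem:indep} and the linear independence of the $a_k$. By (a), it applies to $\chi_k=\psi_k-\tilde\psi_k$.
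\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:regular}}]
Let a dot denote the derivative in the direction $h$. The condition $\partial_hR_\theta\equiv0$ is
\begin{equation}\label{eq:null}
f\dot r=\dot Fr'.
\end{equation}
Let $\Phi_k$ be the distribution function of $\N(\mu_k,\sigma_k^2)$, and put
\[
\ell_k=\dot\mu_k+\dot\sigma_k(x-\mu_k)/\sigma_k,\qquad n_k=\dot\alpha_k+\dot\beta_kx,\qquad b_k=a_k\,\phi(\alpha_k+\beta_kx).
\]
The affine functions $\ell_k$ and $n_k$ are arbitrary, except that $\ell_1=0$. We have $\dot F=\sum\dot\lambda_k\Phi_k-\sum\ell_ka_k$. Condition (S2) says that two of the $b_k$ are proportional.

When $\dot\lambda=0$, put $v=\sum\ell_kp_k$. Then $\dot a_k=-(\ell_ka_k)'$ and $\dot f=-(vf)'$, so that $f(\dot p_k+vp_k')=\{(v-\ell_k)a_k\}'$. Equation \eqref{eq:null} becomes
\begin{equation}\label{eq:null2}
\sum_k\{(v-\ell_k)a_k\}'\psi_k+\sum_k(n_k+\beta_kv)b_k=0 .
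\end{equation}
Under (S1), this holds for any $\ell_k$ if $n_k=-\beta_k\ell_k$. Under (S2), it has a nonzero solution with all $\ell_k=0$. So both conditions imply singularity. Assume from now on that both fail.

We shall use the following identity, valid for any constants $\epsilon_k$:
\begin{equation}\label{eq:pairs}
f\sum_k\epsilon_k(v-\ell_k)a_k=\sum_{j<k}(\epsilon_k-\epsilon_j)(\ell_j-\ell_k)a_ja_k .
\end{equation}
For $K\le3$, no two of the products $a_ja_k$ with $j<k$ are proportional. If \eqref{eq:pairs} vanishes, then $\ell_j=\ell_k$ whenever $\epsilon_j\ne\epsilon_k$. If the $\epsilon_k$ are not all equal, it follows that all $\ell_k$ equal $\ell_1=0$.

\emph{Case $\beta\ne0$.} Take $G$ from a nonconstant link, and $\epsilon_k$ as in \eqref{eq:coef}. The $\epsilon_k$ are not all equal, since (S1) fails. By Lemma \ref{lem:indep}, we may regard both sides of \eqref{eq:null} as polynomials over $\cF$ in normal distribution functions. The left side has degree at most one, and $r'$ has degree exactly one. Hence $\dot F\in\cF$ and $\dot\lambda=0$.

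The coefficient of $G$ in \eqref{eq:null2} shows that $\sum\epsilon_k(v-\ell_k)a_k$ is constant. It tends to zero at infinity, so it is zero. For $K\le3$, \eqref{eq:pairs} gives $\ell_k=0$ for all $k$. For general $K$, the condition in the lemma lets us choose $G$ with exactly one $\epsilon_k\ne0$. Then $v=\ell_k$, that is, $\sum_j(\ell_j-\ell_k)a_j=0$, with the same conclusion. Now \eqref{eq:null2} reads $\sum n_kb_k=0$. Since (S2) fails, all $n_k$ vanish, and $h=0$.

\emph{Case $\beta=0$, $K\le3$.} The constants $\psi_k=\pi_k$ are not all equal. Both $\dot r$ and $r'\ne0$ lie in $\cF$, so again $\dot\lambda=0$. Write $\int_{-\infty}^xn_kb_k=d_k\Phi_k-c_ka_k$. The map $n_k\mapsto(c_k,d_k)\in\mathbb R^2$ is a linear bijection. Integrating \eqref{eq:null2} and using Lemma \ref{lem:indep} and \eqref{eq:pairs}, we see that \eqref{eq:null2} holds if and only if all $d_k$ vanish and
\[
\sum_{j<k}\{(\pi_k-\pi_j)(\ell_j-\ell_k)-c_j-c_k\}a_ja_k=\sum_kc_ka_k^2 .
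\]
If all $c_k$ vanish, then $h=0$ as before. The only possible proportionality among the products in this equation is $a_ia_j=\kappa a_k^2$ with $i,j,k$ distinct, and it can hold for at most one $k$. So a nonzero solution exists if and only if such a relation holds and the system
\[
(\pi_k-\pi_i)(\ell_i-\ell_k)=(\pi_k-\pi_j)(\ell_j-\ell_k)=\kappa(\pi_j-\pi_i)(\ell_i-\ell_j)=c_k\ne0
\]
is solvable. Eliminating the $\ell$'s gives $\kappa(\pi_i-\pi_j)^2=(\pi_k-\pi_i)(\pi_j-\pi_k)\neq0$. The two sides cannot both vanish, since the $\pi$'s are not all equal. This is (S3).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:sep}}]
We first bound the total variation of $R_\theta$. We have
\begin{equation}\label{eq:pprime}
|p_k'|\le\sum_{j\ne k}p_jp_k\,|(\log a_k-\log a_j)'|\le\sum_{j\ne k}\Big|\Big(\frac{a_k}{a_j+a_k}\Big)'\Big| .
\end{equation}
Each ratio on the right takes values in $(0,1)$ and has at most two monotone pieces. The links are monotone. Hence
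\begin{equation}\label{eq:bv}
R_\theta\text{ has total variation at most }2K^2\text{ for every }\theta\in\Theta .
\end{equation}

(a) It suffices to find a subsequence converging to $\theta^*$, so we pass to subsequences freely. We may assume that $g_n\to g\in\cG_c$ in the weak-$*$ topology of $L^\infty$. By \eqref{eq:bv} and Helly's theorem, we may assume that $R_{\theta_n}\to R_\infty$ pointwise, and hence in $L^1$. Then $\int_0^tg(R_\infty-R_{\theta^*})=0$ for all $t$. So the set $B=\{R_\infty=R_{\theta^*}\}$ has positive measure.

We view $\theta_n$ on the scale of each of its classes. Define the affine functions
\[
z_{njk}(y)=\frac{\mu_{nj}+\sigma_{nj}y-\mu_{nk}}{\sigma_{nk}},\qquad
w_{njk}(y)=\alpha_{nk}+\beta_{nk}(\mu_{nj}+\sigma_{nj}y),
\]
and put $F_{nj}(y)=F_{\theta_n}(\mu_{nj}+\sigma_{nj}y)=\sum_k\lambda_{nk}\Phi(z_{njk}(y))$. We may assume that $\lambda_{nk}\to\lambda_{\infty k}$. We may also assume that each of these sequences of affine functions either converges, or equals $\rho_n\ell_n$, where $\rho_n\to\infty$ and $\ell_n$ converges to a nonzero affine function. In the second case, outside at most one point, $\Phi(\rho_n\ell_n)$ tends locally uniformly to $0$ or $1$, and its derivative tends locally uniformly to $0$.

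Remove the finitely many exceptional points. Let $I$ be one of the remaining open intervals, and let $\lambda_{\infty j}>0$. On $I$, the functions $F_{nj}$ and their derivatives converge locally uniformly to a function $F_{\infty j}$ and its derivative. This derivative is the normal mixture
\[
\tilde f=\sum_k\tilde a_k,\qquad \tilde a_k=\lambda_{\infty k}\,z_{jk}'\,\phi(z_{jk}).
\]
Here the sum runs over those $k$ for which $\lambda_{\infty k}>0$ and $z_{njk}$ has a nonconstant affine limit $z_{jk}$. It includes $k=j$. Likewise $r_{\theta_n}(\mu_{nj}+\sigma_{nj}y)$ converges locally uniformly on $I$ to $\tilde r=\sum\tilde a_k\tilde\psi_k/\tilde f\in\cA$, where $\tilde\psi_k=\lim\Phi(w_{njk})$ is a constant or a probit link. Since $F_{\infty j}$ is continuous and strictly increasing on $I$, the inverses of the $F_{nj}$ converge on $F_{\infty j}(I)$. Hence $R_\infty\circ F_{\infty j}=\tilde r$ on $I$.

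Let $Z$ be standard normal. The mixture of the laws of $F_{nj}(Z)$ with weights $\lambda_{nj}$ is uniform for each $n$, and hence also in the limit. So we can choose $j$ and $I$ such that $\lambda_{\infty j}>0$ and $F_{\infty j}(y)\in B$ on a subset of $I$ of positive measure. By analyticity, $R_{\theta^*}\circ F_{\infty j}=\tilde r$ on all of $I$. Thus $T=F_{\infty j}^{-1}\circ F_{\theta^*}$ transports $f_{\theta^*}$ to $\tilde f$ on an interval, and $r_{\theta^*}=\tilde r\circ T$ there. By Lemma \ref{lem:rigid} and Theorem \ref{thm:id}(b), $T$ is affine.

Therefore $\tilde f$ is an affine image of $f_{\theta^*}$. All $K$ terms must occur in $\tilde f$, and they match the components of $f_{\theta^*}$ in the order of their means. So $\lambda_\infty=\lambda^*$ and $z_{jk}(T(x))=(x-\mu_k^*)/\sigma_k^*$. By \eqref{eq:links}, $\tilde\psi_k\circ T=\psi_k^*$. This function takes values in $(0,1)$, so $w_{njk}$ converges, and $w_{njk}(T(x))\to\alpha_k^*+\beta_k^*x$. Taking $k=1$ shows that $\mu_{nj}+\sigma_{nj}T(x)\to x$. Together these limits give $\theta_n\to\theta^*$.

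(b) Otherwise there are $g_n$ and $\theta_n\ne\theta^*$ with $d_{g_n}(\theta_n)/\min(|\theta_n-\theta^*|,1)\to0$. By (a), $\theta_n\to\theta^*$. Along a subsequence, $g_n\to g\in\cG_c$ in the weak-$*$ topology and $(\theta_n-\theta^*)/|\theta_n-\theta^*|\to h\neq0$. The quotients $(R_{\theta_n}-R_{\theta^*})/|\theta_n-\theta^*|$ converge to $\partial_hR_{\theta^*}$ uniformly on compact subsets of $(0,1)$. Hence $\int_s^tg\,\partial_hR_{\theta^*}=0$ for $0<s<t<1$. The analytic function $\partial_hR_{\theta^*}$ then vanishes on a set of positive measure, and so everywhere. This contradicts regularity.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:post}}]
Let $\Omega_N$ be the set whose posterior probability appears in (a) or in (b). The positive constants $C,c_1,c_2$ do not depend on $N$ or $V$. Let $U_{(1)}<\dots<U_{(N)}$ be the ordered quantiles of the markers. Given these, the $\widetilde W_i$ are independent Bernoulli variables with means $R_\theta(U_{(i)})$.

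\emph{Step 1. A fixed set $V$.}

Fix $V$ with $|V|\ge cN$, and let $P_\theta^V$ be the law of $(\widetilde W_i)_{i\in V}$. Its probability mass function is exactly \eqref{eq:lik}. Let $g\in\cG_c$ be the indicator of $\bigcup_{i\in V}((i-1)/N,i/N]$, and put
\[
\hat\Gamma(t)=\frac1N\sum_{i\in V,\ i\le Nt}\widetilde W_i,\qquad \Gamma_\theta(t)=\int_0^tgR_\theta .
\]
Let $\delta_N=\sup_u|U_{(\lceil Nu\rceil)}-u|$, which is the Kolmogorov statistic of a uniform sample. By \eqref{eq:bv}, $\int_0^1|R_\theta(U_{(\lceil Nu\rceil)})-R_\theta(u)|\,du\le4K^2\delta_N$. Therefore
\[
\|\hat\Gamma-\Gamma_\theta\|_\infty\le\frac1N\max_{m\le N}\Big|\sum_{i\in V,\ i\le m}\{\widetilde W_i-R_\theta(U_{(i)})\}\Big|+4K^2\delta_N+\frac1N .
\]
Hoeffding's maximal inequality and the Dvoretzky--Kiefer--Wolfowitz inequality give
\begin{equation}\label{eq:conc}
P_\theta^V(\|\hat\Gamma-\Gamma_\theta\|_\infty\ge s/2)\le Ce^{-c_1Ns^2}\qquad(\theta\in\Theta,\ s>0).
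\end{equation}

We now use Le Cam's testing argument (see Ghosal and van der Vaart, 2017, Chapter 6). Let $s_N=\inf_{\Omega_N}d_g$, and let $\chi$ be the indicator of $\|\hat\Gamma-\Gamma_{\theta^*}\|_\infty>s_N/2$. By \eqref{eq:conc}, $P^V_{\theta^*}\chi\le Ce^{-c_1Ns_N^2}$ and $P_\theta^V(1-\chi)\le Ce^{-c_1Nd_g(\theta)^2}$ for $\theta\in\Omega_N$.

Fix $\delta>0$, and let $B_N$ be the ball of radius $\delta/\sqrt N$ around $\theta^*$. The data are a function of $N$ independent copies of $(Q,D,W)$. Near $\theta^*$, the Kullback--Leibler divergence for one copy is at most $C|\theta-\theta^*|^2$. By Pinsker's inequality, $P^V_{\theta^*}$ is within $C\delta$ in total variation of $\int_{B_N}P^V_\theta\,d\Pi/\Pi(B_N)$. This mixture is bounded by $\int P^V_\theta\,d\Pi/\Pi(B_N)$. By Bayes' formula, the integral of $(1-\chi)\Pi_N(\Omega_N)$ with respect to $\int P^V_\theta\,d\Pi$ equals $\int_{\Omega_N}P^V_\theta(1-\chi)\,d\Pi$. Hence, for large $N$,
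\[
P^V_{\theta^*}\Pi_N(\Omega_N)\le Ce^{-c_1Ns_N^2}+C\delta+C\delta^{-p}N^{p/2}\int_{\Omega_N}e^{-c_1Nd_g(\theta)^2}\,\Pi(d\theta).
\]
In case (a), Lemma \ref{lem:sep}(a) bounds $s_N$ away from zero uniformly in $V$, so the first and third terms tend to zero. In case (b), Lemma \ref{lem:sep}(b) gives $Ns_N^2\to\infty$. Since the prior density is bounded near $\theta^*$, it also bounds the third term by
\[
C\delta^{-p}\Big(\int_{|h|>\tau_N}e^{-c_2|h|^2}dh+N^{p/2}e^{-c_2N}\Big)\to0 .
\]
As $\delta$ is arbitrary, in both cases
\begin{equation}\label{eq:fixed}
\max_{|V|\ge cN}P^V_{\theta^*}\Pi_N(\Omega_N)\to0 .
\end{equation}

\emph{Step 2. Comparison of two ordered samples.}

In this step and the next, $f$, $F$ and $r$ refer to $\theta^*$. Let $X_1<\dots<X_N$ be the ordered values of $Q$. Let $(X_i')$ be a copy of $(X_i)$ that is independent of everything else. We claim that
\begin{equation}\label{eq:Delta}
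\Delta_N:=\sum_{i=1}^N\{r(X_i)-r(X_i')\}\{\logit r(X_i)-\logit r(X_i')\}=O_P(1).
\end{equation}
We need three bounds, valid for some $b>0$:
\[
|r'(x)|\le Ce^{-3b|x|},\qquad |(\logit r)'(x)|\le C(1+|x|),\qquad F(1-F)\le Cf .
\]
The first follows from \eqref{eq:pprime}, because each $\log(a_k/a_j)$ is a nonconstant polynomial and each $\psi_k'$ is zero or has Gaussian decay. The second holds because the logarithmic derivatives of $a_k\psi_k$ and $a_k(1-\psi_k)$ grow at most linearly. The third holds because $M$ is bounded on every half-line $[x_0,\infty)$.

The vector $(\logit F(X_i))_i$ has the law of
\[
\big(\log(\xi_1+\dots+\xi_i)-\log(\xi_{i+1}+\dots+\xi_{N+1})\big)_i,
\]
where the $\xi_i$ are independent standard exponential variables. By the strong law, $\sup_i|\log\{(\xi_1+\dots+\xi_i)/i\}|$ is almost surely finite. Applying this to both sums gives $\max_i|\logit F(X_i)-\logit F(X_i')|=O_P(1)$. By the third bound, $\max_i|X_i-X_i'|=O_P(1)$.

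Let $w$ be a primitive of $e^{-b|x|}$. On the event $\max_i|X_i-X_i'|\le L$, the first two bounds give $\Delta_N\le C_L\sum_i\{w(X_i)-w(X_i')\}^2$. The Poincar\'e inequality for the beta distribution (Bobkov and Ledoux, 2019, Appendix B) states that, for smooth $\varphi$,
\[
\operatorname{Var}\varphi(U_{(i)})\le(N+1)^{-1}\,\Ex\{U_{(i)}(1-U_{(i)})\varphi'(U_{(i)})^2\}.
\]
The densities of the $U_{(i)}$ add up to $N$. Taking $\varphi=w\circ F^{-1}$, we get
\[
\Ex\sum_i\{w(X_i)-w(X_i')\}^2\le2\int\frac{F(1-F)}{f}\,e^{-2b|x|}\,dx<\infty .
\]
This proves \eqref{eq:Delta}.

\emph{Step 3. A random set $V$.}

Let $m_N=\Ex\{\Pi_N(\Omega_N)\mid\mathbf S,V\}$. By \eqref{eq:vb}, this is the mean of $\Pi_N(\Omega_N)$ under the product of the Bernoulli laws with means $r(X_i)$, $i\in V$. Let $m_N'$ be the same mean, with the same $V$, but with $r(X_i')$ in place of $r(X_i)$. Since $(X_i')$ is independent of $V$, we have $\Ex(m_N'\mid V)=P^V_{\theta^*}\Pi_N(\Omega_N)$. By \eqref{eq:vb} and \eqref{eq:fixed}, $m_N'\to0$ in probability.

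Each term of $\Delta_N$ is the symmetrized Kullback--Leibler divergence between two Bernoulli laws. So the divergence between the two product laws is at most $\Delta_N$. Apply the entropy inequality $\int\varphi\,dP\le\mathrm{KL}(P,P')+\log\int e^\varphi dP'$ to $\varphi=t\,\Pi_N(\Omega_N)$. For every $t>0$ it gives
\[
m_N\le\frac{\Delta_N+e^tm_N'}{t}.
\]
Letting $N\to\infty$ and then $t\to\infty$ shows that $m_N\to0$ in probability. This proves (a) and (b).

\emph{Step 4. Singular parameters.}

Take $h\neq0$ with $\partial_hR_{\theta^*}\equiv0$. Along the path $\theta^*+sh$, use the transformation $F_{\theta^*+sh}^{-1}\circ F_{\theta^*}\circ H$, which keeps the law of $S$ fixed. The Fisher information of $(S,W)$ along this path is
\[
\mathcal I(s)=\int r(1-r)\Big\{\partial_h\logit r-(\logit r)'\,\frac{\partial_hF}{f}\Big\}^2f\,dx ,
\]
with all functions evaluated at $\theta^*+sh$. Uniformly for small $s$, $|\partial_h\logit r|\le C(1+x^2)$, and both $|(\logit r)'|$ and $|\partial_hF|/f$ are at most $C(1+|x|)$. The last bound uses $\sum\dot\lambda_k=0$ and the boundedness of Mills' ratio. By dominated convergence, $\mathcal I(s)\to\mathcal I(0)=0$. So the Hellinger distance between the laws of $(S,W)$ at $0$ and at $s$ is at most $|\int_0^s\mathcal I^{1/2}|=o(|s|)$. With $s=t/\sqrt N$, the distance between the $N$-fold products tends to zero. This proves (c).
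\end{proof}

\begin{thebibliography}{99}

\bibitem{ac} Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. \emph{J. Amer. Statist. Assoc.} 88, 669--679.

\bibitem{ad} Albert, P. S. and Dodd, L. E. (2004). A cautionary note on the robustness of latent class models for estimating diagnostic error without a gold standard. \emph{Biometrics} 60, 427--435.

\bibitem{ax} Ax, J. (1971). On Schanuel's conjectures. \emph{Ann. of Math.} 93, 252--268.

\bibitem{bil} Bilgrau, A. E., Eriksen, P. S., Rasmussen, J. G., Johnsen, H. E., Dybk{\ae}r, K. and B{\o}gsted, M. (2016). GMCM: unsupervised clustering and meta-analysis using Gaussian mixture copula models. \emph{J. Stat. Softw.} 70(2).

\bibitem{bl} Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.} 261, no. 1259.

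\bibitem{chang} Chang, Y., Liu, S., Tian, Q. and Li, P. (2026). Semiparametric receiver operating characteristic analysis in the presence of an imperfect reference standard via a Box--Cox density ratio model. arXiv:2609.09401.

\bibitem{fg} Feldman, J. and Gu, Y. (2026). Identifiable Bayesian deep generative copulas with unknown layer widths for data with arbitrary marginal distributions. arXiv:2605.27523.

\bibitem{gv} Ghosal, S. and van der Vaart, A. (2017). \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press.

\bibitem{gg} Gu, J. and Ghosal, S. (2009). Bayesian ROC curve estimation under binormality using a rank likelihood. \emph{J. Statist. Plann. Inference} 139, 2076--2083.

\bibitem{ggk} Gu, J., Ghosal, S. and Kleiner, D. E. (2014). Bayesian ROC curve estimation under verification bias. \emph{Stat. Med.} 33, 5081--5096.

\bibitem{hz} Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. \emph{Ann. Statist.} 31, 201--224.

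\bibitem{hkb} Henkelman, R. M., Kay, I. and Bronskill, M. J. (1990). Receiver operator characteristic (ROC) analysis without truth. \emph{Med. Decis. Making} 10, 24--29.

\bibitem{hw} Hui, S. L. and Walter, S. D. (1980). Estimating the error rates of diagnostic tests. \emph{Biometrics} 36, 167--171.

\bibitem{kol} Kolchin, E. R. (1968). Algebraic groups and algebraic dependence. \emph{Amer. J. Math.} 90, 1151--1164.

\bibitem{mbv} Marbac, M., Biernacki, C. and Vandewalle, V. (2017). Model-based clustering of Gaussian copulas for mixed data. \emph{Comm. Statist. Theory Methods} 46. arXiv:1405.1299.

\bibitem{mos} Mossman, D. (1999). Three-way ROCs. \emph{Med. Decis. Making} 19, 78--89.

\bibitem{ny} Nakas, C. T. and Yiannoutsos, C. T. (2004). Ordered multiple-class ROC analysis with continuous measurements. \emph{Stat. Med.} 23, 3437--3449.

\bibitem{ost} Ostrowski, A. (1946). Sur les relations alg\'ebriques entre les int\'egrales ind\'efinies. \emph{Acta Math.} 78, 315--318.

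\bibitem{qtk} Qu, Y., Tan, M. and Kutner, M. H. (1996). Random effects models in latent class analysis for evaluating accuracy of diagnostic tests. \emph{Biometrics} 52, 797--810.

\bibitem{tei} Teicher, H. (1963). Identifiability of finite mixtures. \emph{Ann. Math. Statist.} 34, 1265--1269.

\bibitem{zg} Zhu, R. and Ghosal, S. (2018). Bayesian ROC surface estimation under verification bias. arXiv:1803.06735.

\end{thebibliography}

\end{document}
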